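# Leave-one-out stochastic Bayes factors: valid error bars in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes factor changes when a study is repeated. Stochastic Bayes factors describe this variation by simulating from the competing models. We show that it can be measured without trusting either model. The standard error routinely reported for a difference of leave-one-out (LOO) scores is a jackknife standard error of the log Bayes factor. We prove that the normal interval built from it covers the expected log Bayes factor at no less than the nominal level, up to a finite-sample error term. After widening by $\sqrt2$, it covers the log Bayes factor of an independent replicate study. The error is governed by the largest eigenvalue of a posterior covariance matrix, and the number of parameters does not enter.

For generalized linear models with bounded log-likelihoods and strongly log-concave priors, the interval is valid in every dimension and for every data distribution once the standard error is large compared with $\log n$. We also prove a central limit theorem for the log Bayes factor and give conditions under which the interval is exact. Finally, cross-validation scores estimate the sampling variance consistently even when the dimension is proportional to the sample size.

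*Keywords:* Bayesian model selection; Cross-validation; Jackknife; Misspecification; Stein's method.

## 1 Introduction

Given data $\boldsymbol y=(y_1,\dots,y_n)$ and two models $\mathcal M_1,\mathcal M_2$, the Bayes factor $BF_{12}(\boldsymbol y)=m_1(\boldsymbol y)/m_2(\boldsymbol y)$ is the ratio of their marginal likelihoods (Kass and Raftery, 1995). It is usually reported without an error bar, although a second study from the same population may give a very different value. Four lines of work bear on this problem.

1. *Replication from the models.* García-Donato and Chen (2005) calibrate the Bayes factor on prior-predictive data, and Schad et al. (2022) use posterior-predictive data. Egidi and Ntzoufras (2026) call the resulting distribution a *stochastic Bayes factor* (SBF). They base model discrimination on its compatibility with the observed value and on dominance, and they ask how SBFs relate to LOO cross-validation. These replicates describe a real repetition only if the generating model is adequate.

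2. *Sampling theory under misspecification.* For regular models of fixed dimension with distinct best-fitting densities, the log Bayes factor inherits the normal limit of Vuong (1989); see Yang and Zhu (2018) and Huggins and Miller (2023). Oelrich et al. (2020) compute its mean and variance in Gaussian linear regression.

3. *The jackknife.* The jackknife variance is conservative in expectation (Efron and Stein, 1981), which by itself gives no coverage guarantee. Maurer and Pontil (2018) obtain such guarantees when any two observations interact at relative order $1/n$, a condition that high-dimensional regression does not generally meet. In that regime both the jackknife and the bootstrap can be inconsistent (El Karoui and Purdom, 2018).

4. *Cross-validation.* Marginal likelihoods are averages of cumulative cross-validation scores (Fong and Holmes, 2020), and the effect of deleting one case on a Bayes factor is a ratio of LOO predictive densities (Pettit and Young, 1990). The LOO standard error of Vehtari et al. (2017) is used to assess predictive performance, for which it can be too small (Sivula et al., 2020).

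We show that this same standard error is a valid error bar for the Bayes factor. To our knowledge this is the first such guarantee that covers nested and non-nested comparisons, misspecification, and more parameters than observations.

The main tool is a normal approximation that depends on the *operator norm* of a matrix of second differences. It starts from the perturbative Stein method of Chatterjee (2008), developed further by Lachièze-Rey and Peccati (2017). It is an analogue, for arbitrary independent observations, of the second-order Poincaré inequality of Chatterjee (2009). For Bayes factors the second differences are logarithms of posterior cross-moments. Related posterior covariances appear in the infinitesimal jackknife of Giordano and Broderick (2023) and in Iba (2023).

Section 2 defines the LOO version of the SBF. Section 3 states its properties, and Section 4 turns them into a procedure. Section 5 works out three examples, and Section 6 discusses what remains open. Proofs are in the Appendix.

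## 2 Definition and computation of leave-one-out stochastic Bayes factors

Let $y_1,\dots,y_n$, $n\ge2$, be iid from an arbitrary distribution $P$. In regression, $y_j$ includes the covariates. Write $f=\log BF_{12}$, a symmetric function of samples of any size, and assume it has finite variance at the sizes considered. Let $\boldsymbol y^*$ be an independent sample of size $n$ from $P$, representing a replicate study.

The pointwise LOO differences are

$$
e_j=\log\frac{m_1(y_j\mid\boldsymbol y_{-j})}{m_2(y_j\mid\boldsymbol y_{-j})}=f(\boldsymbol y)-f(\boldsymbol y_{-j}).
$$

Their sum is the log pseudo-Bayes factor of Geisser and Eddy (1979), and its customary standard error $\hat s$ is given by

$$
\hat s^2=\frac n{n-1}\sum_{j=1}^n(e_j-\bar e)^2. \tag{1}
$$

By the second expression for $e_j$, this is the jackknife variance of $f$, up to the factor $n^2/(n-1)^2$. It needs no marginal likelihood, and the arbitrary constants of improper priors cancel from it.

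**Definition 1 (LOO-SBF).** The leave-one-out stochastic Bayes factor is the distribution $\mathcal N(f(\boldsymbol y),2\hat s^2)$, used as a predictive distribution for $f(\boldsymbol y^*)$.

To describe its accuracy, let $\boldsymbol y'$ and $\boldsymbol y''$ be two further independent samples of size $n$ from $P$. Let $u_j$ be the decrease in $f(\boldsymbol y)$ when $y_j$ is replaced by $y_j'$, and set

$$
\sigma^2=\operatorname{Var}f(\boldsymbol y),\qquad v=\tfrac n2\,\mathrm Eu_1^2 .
$$

The Efron–Stein inequality gives $\sigma^2\le v$.

An *edit* of $\boldsymbol y$ replaces, deletes or inserts one observation. The interaction of two edits $a,a'$ acting on different observations is

$$
f(\boldsymbol y^{a,a'})-f(\boldsymbol y^{a})-f(\boldsymbol y^{a'})+f(\boldsymbol y).
$$

Define three $n\times n$ matrices $M^{\rm rep},M^{\rm del},M^{\rm ins}$ with zero diagonal. For $j\ne k$, their $(j,k)$ entries are the interactions of "replace $y_k$ by $y_k''$" with, respectively, "replace $y_j$ by $y_j'$", "delete $y_j$" and "insert $y_j'$". Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

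**Definition 2 (Spectral index).** The spectral index $\kappa$ is the largest of the three numbers $(\mathrm E\|M\|^4)^{1/4}$, for $M\in\{M^{\rm rep},M^{\rm del},M^{\rm ins}\}$. We also set

$$
\omega=\kappa+(n\,\mathrm Eu_1^4)^{1/4},\qquad H=\tfrac14\,\mathrm E\|M^{\rm rep}\|_F^2 .
$$

The second term of $\omega$ is the usual Lyapunov term. Both $\kappa$ and $\sqrt H$ are subadditive in $f$, so they can be bounded one model at a time.

## 3 Calibration properties of the LOO-SBF

We consider three properties.

- *Compatibility*: the expected and the replicate log Bayes factor lie within the error bars at least as often as claimed (Section 3.1).
- *Freedom from dimension*: the error of this statement does not grow with the number of parameters (Section 3.2).
- *Exactness*: the coverage converges to the nominal level (Section 3.3).

Throughout, $Z$ denotes any one of the four variables

$$
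\pm\{f(\boldsymbol y)-\mathrm Ef(\boldsymbol y)\},\qquad \pm\{f(\boldsymbol y^*)-f(\boldsymbol y)\}/\sqrt2 .
$$

Each has mean zero and variance $\sigma^2$. We write $\bar\Phi$ for the standard normal tail.

### 3.1 Compatibility with a replicate study

**Theorem 1 (Validity of the LOO error bar).** *For any two models, any priors, any $P$ and any $n\ge2$ with $v>0$ and $\omega<\infty$:*

*(I) $\mathrm E(\hat s-\sqrt v)^2\le9\omega^2$.*

*(II) For every $z>0$ there is a constant $C_z$, depending only on $z$, such that*

$$
\Pr(Z>z\hat s)\le\bar\Phi(z)+C_z\Big(\frac{\omega}{\sqrt v}\Big)^{1/2}.
$$

*(III) For all $z,\eta>0$ there is a constant $C$, depending only on $(z,\eta)$, such that*

$$
\Pr(Z>z\hat s+C\omega)\le\bar\Phi(z)+\eta .
$$

The proof is in Appendices A.1 and A.3.

**Remark 1 (Interpretation and implications).** When $\omega/\sqrt v\to0$, the interval $\log BF_{12}\pm1.96\,\hat s$ has asymptotic coverage at least 95% for the expected log Bayes factor. The interval $\log BF_{12}\pm1.96\sqrt2\,\hat s$ has the same guarantee for the log Bayes factor of a replicate. Neither model has to be correct, and $f$ need not be close to a sum of independent terms. Part (III) also covers bounded $v$, which is typical of nested models of fixed dimension when the smaller one is true.

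### 3.2 Size of the spectral index

In the next theorem, $\kappa$ and $H$ refer to the log marginal likelihood of a single model. We use two alternative conditions.

**(i) Bounded influence.** For every observation $y$, the function $\theta\mapsto\log p(y\mid\theta)$ has range of length at most $b$. The prior and the parameter space are arbitrary. Put

$$
p_{\rm eff}=\sum_{y}\operatorname{Var}\{\log p(y\mid\theta)\mid\boldsymbol y\},
$$

where the variance is under the posterior and the sum runs over the $3n$ observations in $\boldsymbol y,\boldsymbol y',\boldsymbol y''$. The in-sample part of this sum is the effective number of parameters of WAIC (Watanabe, 2010).

**(ii) Generalized linear structure.** The parameter lies in an open convex set $\Theta\subset\mathbb R^d$. The prior density is proportional to $e^{-V}$ with $\nabla^2V\succeq I$, and

$$
\log p(y\mid\theta)=\phi\{x(y)^\top\theta;\,y\},\qquad |x(y)|^2\le B .
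$$

On the range of the linear predictor, $\phi(\cdot\,;y)$ is twice continuously differentiable and concave, with $|\phi'|\le G$. Let $X$ be the design matrix of $\boldsymbol y$, with rows $x_j^\top$, and put

$$
c(\theta)=\min\{1,\ \min_j[-\phi''(x_j^\top\theta;y_j)]\},\qquad
\zeta=\{\mathrm E\,c(\theta)^{-8}\}^{1/8},\qquad
\gamma=(\mathrm E\|XX^\top\|^4)^{1/4}.
$$

The expectation in $\zeta$ is over both the data and the posterior.

After a linear reparametrization, condition (ii) allows any Gaussian prior, truncated to a convex set or not, whose variance for the linear predictor is bounded before truncation.

**Theorem 2 (Bounds on the index).**

*(I) Under (i), $\kappa+\sqrt H\le C(\mathrm E\,p_{\rm eff}^4)^{1/4}$, where $C$ depends only on $b$.*

*(II) Under (ii), with $R=\min\{\gamma,\ \zeta\log n\}$,*

$$
\kappa\le CR,\qquad H\le C\,dR^2,
$$

*where $C$ depends only on $(G,B)$.*

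The proof is in Appendix A.4. Part (I) needs no regularity and allows singular or nonparametric models, but it uses the trace of a posterior covariance matrix. Part (II) uses its largest eigenvalue, and the dimension drops out of the bound on $\kappa$.

**Corollary 1 (Every dimension and every distribution).** *Suppose both models satisfy (ii), with $|\phi|\le b$ and $-\phi''\ge c_0>0$. For all $z,\eta>0$ there is a constant $C$, depending only on $(z,\eta,G,B,b,c_0)$, such that*

$$
\Pr(Z>z\hat s+C\log n)\le\bar\Phi(z)+\eta
$$

*for all $n\ge2$, all dimensions $d_1,d_2$ and all $P$. Along any sequence of such problems with common constants and $v/\log^2n\to\infty$,*

$$
\limsup\,\Pr(Z>z\hat s)\le\bar\Phi(z).
$$

The corollary covers logistic, probit, Poisson, negative binomial and Gaussian regression with bounded responses, known dispersion, and priors that keep the linear predictor bounded. The two models may use different covariates and different response distributions.

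### 3.3 Exact calibration

Let $d_W$ denote the Wasserstein-1 distance.

**Theorem 3 (Normal approximation).** *Suppose $\sigma>0$ and $\omega<\infty$. Then:*

*(I)* $\displaystyle d_W\Big(\frac{f(\boldsymbol y)-\mathrm Ef(\boldsymbol y)}{\sigma},\ \mathcal N(0,1)\Big)\le\frac{7\,\omega\sqrt v}{\sigma^2}.$

*(II)* $\displaystyle\max\Big\{v-\frac H2,\ \frac{v^2}{v+H}\Big\}\le\sigma^2\le v$, *and* $H\le n\kappa^2/4$.

*In particular, if $\omega^2/v\to0$ and $H/v\to0$, then $Z/\hat s$ converges in distribution to $\mathcal N(0,1)$.*

The proof is in Appendix A.2. Part (II) is a standard consequence of the Hoeffding decomposition, related to the iterated jackknife of Houdré (1997).

**Remark 2 (Three regimes).** Take the models of Corollary 1 with $v$ of order $n$.

- If $d_1+d_2=o(n/\log^2n)$, the LOO-SBF is asymptotically exact.
- If $H$ is of order $n$, the log Bayes factor is still asymptotically normal, but $\hat s$ may overstate its spread by a constant factor.
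- In all cases the interval is valid.

The constant factor in the second regime can be removed. Take two subsamples of size $N$ sharing $q$ observations, and compute the LOO differences within each. Let $\Gamma(N,q)$ be $N-1$ times the sample covariance of the two sets of differences over the shared observations. A subscript $l$ on $\kappa$, $v$ or $\sigma$ indicates the sample size.

**Theorem 4 (Consistent variance estimation).** *There are linear combinations $\hat\sigma_n^2$ of the statistics $\Gamma(N,q)$, with coefficients depending only on $n$, that have the following property. Consider any sequence of model pairs and distributions such that, for a constant $A$,*

$$
\kappa_l\le A\quad\text{and}\quad\mathrm Eu_1^4\le A^4\qquad\text{at all sample sizes } l\in[n/2,n].
$$

*Then $\mathrm E|\hat\sigma_n^2-\sigma_n^2|=o(n)$. If also $\liminf v_n/n>0$, then $Z/\hat\sigma_n$ converges in distribution to $\mathcal N(0,1)$.*

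The proof is in Appendix A.5. Large subsamples of one data set necessarily overlap heavily. However, the mean of $\Gamma$ is asymptotically a power series in the overlap fraction, so its values near one determine the variance.

## 4 A LOO-based algorithmic procedure for model discrimination

**Algorithm 1: Model comparison via the LOO-SBF**

**Inputs:** the data, $\log BF_{12}(\boldsymbol y)$, the pointwise LOO predictive densities of both models, and a level $\varepsilon<1/2$ with $\bar\Phi(z_\varepsilon)=\varepsilon$.

**Outputs:** two error bars and a decision.

1. Compute $e_1,\dots,e_n$, and then $\hat s$ from (1).
2. Report $\log BF_{12}\pm z_\varepsilon\hat s$ for the expected log Bayes factor.
3. Report $\log BF_{12}\pm\sqrt2z_\varepsilon\hat s$ for a replicate study.
4. Declare $\mathcal M_1$ dominant if the second interval lies above zero, and $\mathcal M_2$ dominant if it lies below zero. Otherwise report that the comparison is inconclusive.

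No replicated data or replicated marginal likelihoods are needed. If $\mathcal M_1$ is declared dominant and the replicate fails to favor it, then $f(\boldsymbol y)-f(\boldsymbol y^*)>\sqrt2z_\varepsilon\hat s$. Theorem 1 therefore gives

$$
\Pr\{\mathcal M_1\text{ is declared dominant and }BF_{12}(\boldsymbol y^*)\le1\}\le\varepsilon+C_{z_\varepsilon}(\omega/\sqrt v)^{1/2}.
$$

The same bound holds with the roles of the models exchanged.

## 5 Applications

### 5.1 Nested normal means

Let $y_j\mid\theta\sim\mathcal N(\theta,I_d)$, with $\theta\sim\mathcal N(0,I_d)$ under $\mathcal M_1$ and $\theta=0$ under $\mathcal M_2$. Then

$$
f(\boldsymbol y)=\frac{|\sum_jy_j|^2}{2(n+1)}-\frac d2\log(n+1).
$$

When $\mathcal M_2$ is true, direct calculation gives

$$
\sigma^2=\frac{n^2d}{2(n+1)^2},\qquad v=\Big(2-\frac1n\Big)\sigma^2,\qquad \frac{\mathrm E\hat s^2}{\sigma^2}\to2 .
$$

So the LOO error bar can be conservative by a constant factor, and the inequality in Theorem 1 cannot be replaced by an equality.

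### 5.2 High-dimensional logistic regression

Let the covariates be independent random signs, and let the binary response depend on them in an arbitrary way. Each model is a logistic regression on a subset of $d_\tau$ covariates scaled by $d_\tau^{-1/2}$, with prior $\mathcal N(0,I)$. Suppose $n/d_\tau$ is bounded for $\tau=1,2$.

Condition (ii) holds with $G=B=1$, and $\gamma=O(1)$ by Vershynin (2018, Theorem 4.4.5). Hence $\kappa=O(1)$.

To bound $\mathrm Eu_1^4$, note that $u_1$ is a signed sum of four log predictive probabilities of fresh observations. By Jensen's inequality, each is at most $\log2+\mathrm E_{\rm post}|x^\top\theta|$ in absolute value. The posterior mode has squared norm at most $2n\log2$, so strong log-concavity gives $\mathrm E_{\rm post}|\theta|^4\le C(n+d_\tau)^2$. For a fresh covariate vector, $\mathrm E(x^\top\theta)^4\le3|\theta|^4/d_\tau^2$. Thus $\mathrm Eu_1^4=O(1)$ and $\omega=O(n^{1/4})$.

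The LOO error bar is therefore asymptotically valid whenever $v/\sqrt n\to\infty$. If $v$ is of order $n$, the log Bayes factor is asymptotically normal and Theorem 4 gives exact intervals.

### 5.3 Two competing modes

The spectral index cannot be omitted. Let $y_j\in\{-1,1\}$, $\theta\in\{-1,1\}$ and $p(y\mid\theta)\propto e^{\theta y}$. The prior odds on $\theta=1$ are $e^\lambda$ under $\mathcal M_1$ and $e^{-\lambda}$ under $\mathcal M_2$, where $\lambda>0$. With $S=\sum_jy_j$,

$$
f=\log\frac{\cosh(S+\lambda/2)}{\cosh(S-\lambda/2)} .
$$

This is an odd, strictly increasing function of $S$, with limits $\pm\lambda$ and increments $O(e^{-2|S|})$.

Let the data be fair coin flips. Both $v$ and $n\mathrm Eu_1^4$ are then of order $\sqrt n$, so the Lyapunov term is negligible relative to $\sqrt v$. Yet $\hat s^2\le Cne^{-4|S|}\to0$ in probability, while $f$ approaches $\lambda$ or $-\lambda$ with equal probabilities and has mean zero. The coverage of the expected log Bayes factor tends to zero. The reason is that each posterior has settled on one of two tied modes, and no single deletion reveals the other.

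## 6 Discussion

The LOO standard error gives a stochastic Bayes factor with a frequentist guarantee under the actual data distribution. This answers the question of Egidi and Ntzoufras (2026) about cross-validation, and it does so without assuming that either model is true.

Several points remain open. First, the constants are not optimized, and the theory concerns exact LOO densities. Second, outside the class of Corollary 1 the index depends on $P$, and Section 5.3 shows that a well-behaved observed posterior does not certify that it is small.

Third, Theorems 1, 3 and 4 use only the symmetry of $f$, so they also apply to design-dependent priors and unbounded Gaussian regression. We have not bounded the index in those cases.

Finally, Theorem 4 gives no rate of convergence. It shows that exact calibration is possible in proportional dimension, and a numerically stable version is still needed.

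## Appendix

A superscript $(k)$ means that $y_k$ has been replaced by $y_k''$. We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) in the form

$$
\operatorname{Var}\Psi\le\tfrac12\sum_k\mathrm E(\Psi-\Psi^{(k)})^2=\sum_k\mathrm E(\Psi-\Psi^{(k)})_+^2 .
$$

Put $u_k''=f-f^{(k)}$, and define

$$
K^{\rm rep}=M^{\rm rep}+\operatorname{diag}(u''),\qquad K^{\rm del}=M^{\rm del}+\operatorname{diag}(u'').
$$

By construction, $u-u^{(k)}$ is the $k$th column of $K^{\rm rep}$ and $e-e^{(k)}$ is the $k$th column of $K^{\rm del}$. Since $\mathrm E\max_k|u_k''|^4\le n\mathrm Eu_1^4$,

$$
\mathrm E\|K^{\rm rep}\|^4\le\omega^4,\qquad \mathrm E\|K^{\rm del}\|^4\le\omega^4. \tag{2}
$$

### A.1 Proof of Theorem 1(I)

Let $\Pi$ be the centering projection, and let $\xi=\Pi e/|\Pi e|$, with $\xi=0$ if $\Pi e=0$. Then $|\Pi e|-|\Pi e^{(k)}|\le\langle\xi,e-e^{(k)}\rangle$. The vector $\xi$ does not depend on $k$, so

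$$
\operatorname{Var}|\Pi e|\le\mathrm E\,|(K^{\rm del})^\top\xi|^2\le\omega^2. \tag{3}
$$

Hence $\operatorname{Var}\hat s\le2\omega^2$. With $s_0^2=\mathrm E\hat s^2$,

$$
\mathrm E(\hat s-s_0)^2=2s_0(s_0-\mathrm E\hat s)\le2\operatorname{Var}\hat s\le4\omega^2 .
$$

By exchangeability, $s_0^2=\frac n2\mathrm E(e_1-e_2)^2$. Now $e_1-e_2=f(\boldsymbol y_{-2})-f(\boldsymbol y_{-1})$ has the same law as $u_1''-M^{\rm del}_{21}$. Moreover,

$$
n(n-1)\,\mathrm E(M_{21}^{\rm del})^2=\mathrm E\|M^{\rm del}\|_F^2\le n\kappa^2 .
$$

The triangle inequality in $L^2$ gives $|s_0-\sqrt v|\le\kappa\sqrt{n/(2n-2)}\le\kappa$. Thus $\hat s-\sqrt v$ has $L^2$ norm at most $2\omega+\kappa\le3\omega$. ∎

### A.2 Proof of Theorem 3

*Part (I).* For $J\subsetneq\{1,\dots,n\}$, let $\boldsymbol y^J$ be $\boldsymbol y$ with $y_j$ replaced by $y_j'$ for every $j\in J$. Define

$$
\bar u=(u_j)_{j\notin J},\qquad
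\tilde u=\big(f(\boldsymbol y^J)-f(\boldsymbol y^{J\cup\{j\}})\big)_{j\notin J},\qquad
T_J=\langle\bar u,\tilde u\rangle,
$$

$$
T=\frac12\sum_J\frac{T_J}{\binom n{|J|}(n-|J|)} .
$$

Theorem 2.2 of Chatterjee (2008) bounds the distance in (I) by

$$
\frac{\{\operatorname{Var}\mathrm E(T\mid f(\boldsymbol y))\}^{1/2}}{\sigma^2}+\frac1{2\sigma^3}\sum_j\mathrm E|u_j|^3. \tag{4}
$$

Conditioning on $\boldsymbol y$ instead of $f(\boldsymbol y)$ can only increase this bound.

Fix $J$, and put $\rho=1-|J|/n$ and $U^4=\mathrm E|u|^4$. The vectors $\bar u$ and $\tilde u$ have the same law. Expanding the fourth power and using exchangeability gives $\mathrm E|\bar u|^4\le\rho U^4$.

Because $\boldsymbol y$ and $\boldsymbol y'$ are independent, Jensen's inequality gives

$$
\operatorname{Var}\mathrm E(T_J\mid\boldsymbol y)\le\mathrm E\operatorname{Var}(T_J\mid\boldsymbol y').
$$

We apply Efron–Stein to the right side, writing

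$$
T_J-T_J^{(k)}=\langle\bar u-\bar u^{(k)},\tilde u\rangle+\langle\bar u^{(k)},\tilde u-\tilde u^{(k)}\rangle .
$$

Exchanging $y_k$ and $y_k''$ shows that the last term has the same second moment as $\langle\bar u,\tilde u-\tilde u^{(k)}\rangle$. Therefore

$$
\operatorname{Var}\mathrm E(T_J\mid\boldsymbol y)\le
\mathrm E\sum_k\langle\bar u-\bar u^{(k)},\tilde u\rangle^2
+\mathrm E\sum_k\langle\bar u,\tilde u-\tilde u^{(k)}\rangle^2 .
$$

The first sum is at most $\|K^{\rm rep}\|^2|\tilde u|^2$. In the second, the terms with $k\in J$ vanish. The remaining vectors $\tilde u-\tilde u^{(k)}$ form a matrix with the same law as the $J^c\times J^c$ block of $K^{\rm rep}$. By (2) and Cauchy–Schwarz,

$$
\operatorname{Var}\mathrm E(T_J\mid\boldsymbol y)\le2\sqrt\rho\,\omega^2U^2. \tag{5}
$$

Summing over $J$ according to $i=n-|J|$,

$$
\{\operatorname{Var}\mathrm E(T\mid\boldsymbol y)\}^{1/2}
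\le\frac{\sqrt2\,\omega U}2\sum_{i=1}^n\frac1i\Big(\frac in\Big)^{1/4}
\le2\sqrt2\,\omega U .
$$

The distance in (I) never exceeds 2, so we may assume $\omega\sqrt v\le\sigma^2$. Then $\omega\le\sigma\le\sqrt v$.

To bound $U$, note that $T_\emptyset=|u|^2$ has mean $2v$. Given $\boldsymbol y$, the $u_j$ are independent, so $\mathrm E\operatorname{Var}(|u|^2\mid\boldsymbol y)\le\omega^4$. With (5) this gives

$$
U^4\le4v^2+2\omega^2U^2+\omega^4 ,
$$

and hence $U^2\le(1+\sqrt6)v\le4v$.

Finally, $\sum_j\mathrm E|u_j|^3\le\sqrt{2v}\,\omega^2$ by Cauchy–Schwarz. So (4) is at most $(4\sqrt2+1/\sqrt2)\,\omega\sqrt v/\sigma^2$, which proves (I). Coupling two independent copies gives, for each of the four variables $Z$,

$$
d_W\{Z/\sigma,\mathcal N(0,1)\}\le10\,\omega\sqrt v/\sigma^2. \tag{6}
$$

*Part (II).* Let $\beta_k$ be the total variance of the terms of order $k$ in the Hoeffding decomposition of $f$. Orthogonality gives

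$$
\sigma^2=\sum_k\beta_k,\qquad v=\sum_kk\beta_k,\qquad H=\sum_kk(k-1)\beta_k .
$$

The first lower bound follows from $k-1\le k(k-1)/2$, and the second from Cauchy–Schwarz. The bound on $H$ follows from $\|M\|_F^2\le n\|M\|^2$.

Under the conditions of the last claim, $\sigma^2/v\to1$ and $\hat s/\sqrt v\to1$ in probability. The claim then follows from (6). ∎

### A.3 Proof of Theorem 1(II) and (III)

Let $\delta=\omega/\sqrt v$. By taking $C_z\ge2$, we may assume $0<\delta\le1/4$. Part (I) and Markov's inequality give

$$
\Pr(Z>z\hat s)\le9\delta+\Pr\{Z>z(1-\sqrt\delta)\sqrt v\}.
$$

Put $\vartheta=z^2\bar\Phi(z)/4$. If $\sigma^2\le\vartheta v$, Chebyshev's inequality bounds the last probability by $4\vartheta/z^2=\bar\Phi(z)$.

Otherwise, (6) is at most $10\delta/\vartheta$. The Kolmogorov distance to $\mathcal N(0,1)$ is at most $\sqrt{d_W}$, and $\sigma\le\sqrt v$. So the last probability is at most

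$$
\bar\Phi\{z(1-\sqrt\delta)\}+\sqrt{10\delta/\vartheta}\le\bar\Phi(z)+\big(z+\sqrt{10/\vartheta}\big)\sqrt\delta .
$$

This proves (II).

For (III), let $\delta_0=(\eta/C_z)^2$. If $\delta\le\delta_0$, apply (II). Otherwise $\sigma\le\omega/\delta_0$, and Chebyshev's inequality gives $\Pr(Z>C\omega)\le(C\delta_0)^{-2}$. This is at most $\eta$ for large $C$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Fix the three samples and one of the three matrices $M$. Its rows and columns involve $2n$ edits. For each edit $a$, let $r_a(\theta)$ be the likelihood after the edit divided by the likelihood before it, and put $\tilde r_a=r_a/\mathrm E_{\rm post}r_a$. Let $\Sigma$ be the $2n\times2n$ posterior covariance matrix of the $\tilde r_a$. Since $m(\boldsymbol y^a)/m(\boldsymbol y)=\mathrm E_{\rm post}r_a$, the interaction of $a$ and $a'$ equals

$$
\log\mathrm E_{\rm post}(\tilde r_a\tilde r_{a'})=\log(1+\Sigma_{aa'}). \tag{7}
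$$

*Step 1: reduction to $\Sigma$.* Under either condition, $\log r_a$ is sub-Gaussian under the posterior, with a variance proxy $s^2$.

- Under (i), $s=b$ by Hoeffding's lemma.
- Under (ii), $s=2G\sqrt B$. Indeed, $\log r_a$ is $s$-Lipschitz and the posterior is 1-strongly log-concave (Bakry et al., 2014, Chapter 5).

Together with Jensen's inequality, this gives

$$
\Sigma_{aa}\le e^{2s^2},\qquad \mathrm E_{\rm post}\tilde r_a^4\le e^{8s^2},\qquad 1+\Sigma_{aa'}\ge e^{-s^2}.
$$

For $1+t\ge e^{-s^2}$ we have $|\log(1+t)-t|\le e^{s^2}t^2$ and $|\log(1+t)|\le e^{s^2}|t|$. Also $\sum_{a'}\Sigma_{aa'}^2\le\|\Sigma\|\Sigma_{aa}$, because $\Sigma$ is positive semidefinite.

By (7), $M$ is therefore an $n\times n$ block of $\Sigma$, minus the diagonal of that block, plus a remainder. The absolute row and column sums of the remainder are at most $e^{3s^2}\|\Sigma\|$. The Schur test gives the first of the bounds

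$$
\|M\|\le3e^{3s^2}\|\Sigma\|,\qquad \|M\|_F^2\le e^{2s^2}\|\Sigma\|\operatorname{tr}\Sigma, \tag{8}
$$

and the second follows entrywise.

*Step 2: condition (i).* Here $\tilde r_a\le e^{2b}$, so $\Sigma_{aa}\le e^{4b}\operatorname{Var}_{\rm post}(\log r_a)$. Each observation occurs in at most two edits. Hence $\|\Sigma\|\le\operatorname{tr}\Sigma\le4e^{4b}p_{\rm eff}$, and (8) proves (I).

*Step 3: condition (ii).* Let $X_{\rm all}$ stack the design matrices of $\boldsymbol y,\boldsymbol y',\boldsymbol y''$. The Hessian of the negative log posterior dominates $Q/\chi(\theta)$ for both of the choices

$$
(\chi,Q)=(1,\ I),\qquad(\chi,Q)=(1/c(\theta),\ I+X^\top X).
$$

For either choice, put $\Lambda=\|X_{\rm all}Q^{-1}X_{\rm all}^\top\|$ and $\bar\chi=(\mathrm E_{\rm post}\chi^2)^{1/2}$.

The inequality of Brascamp and Lieb (1976) bounds the posterior variance of a smooth function $g$ by the posterior mean of $\nabla g^\top(\text{Hessian})^{-1}\nabla g$. Take $g=\sum_a\alpha_a\tilde r_a$. Each observation is added by at most one edit and removed by at most two. Hence $\nabla g=X_{\rm all}^\top\psi$ for a vector $\psi(\theta)$ with $|\psi|^2\le3G^2\sum_a\alpha_a^2\tilde r_a^2$. By Cauchy–Schwarz,

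$$
\|\Sigma\|\le3G^2e^{4s^2}\bar\chi\Lambda .
$$

Applying the same inequality to each $\tilde r_a$ and summing gives

$$
\operatorname{tr}\Sigma\le4G^2e^{4s^2}\bar\chi\operatorname{tr}(X_{\rm all}Q^{-1}X_{\rm all}^\top)\le4G^2e^{4s^2}\bar\chi\,d\Lambda .
$$

By (8), it remains to show that $\bar\chi\Lambda$ has $L^4$ norm at most $C\gamma$ for the first choice and at most $C\zeta\log n$ for the second.

For the first choice, $\bar\chi=1$ and $\Lambda$ is at most the sum of the three Gram matrix norms. This gives $3\gamma$.

For the second, $\bar\chi$ has $L^8$ norm at most $\zeta$, so it suffices to bound the $L^8$ norm of $\Lambda$ by $C\log n$. Let $\tilde X$ be the design matrix of $\boldsymbol y'$, with rows $\tilde x_j^\top$. For $\lambda>0$ put

$$
D=X^\top X+\tilde X^\top\tilde X+\lambda I,\qquad
Y_j=D^{-1/2}(x_jx_j^\top-\tilde x_j\tilde x_j^\top)D^{-1/2}.
$$

Given the unordered pairs $\{x_j,\tilde x_j\}$, the $Y_j$ carry independent random signs. They act on a space of dimension at most $2n$, and $\sum_jY_j^2\preceq(2B/\lambda)I$.

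Theorem 4.1 of Tropp (2012) states that a Rademacher series of symmetric matrices $Y_j$ in dimension $k$ has norm at least $t$ with probability at most $2k\exp\{-t^2/(2\|\sum_jY_j^2\|)\}$. So $\|\sum_jY_j\|\le1/2$, except with probability $4ne^{-\lambda/(16B)}$. On that event,

$$
\tilde X^\top\tilde X\preceq3X^\top X+\lambda I\preceq(3+\lambda)Q .
$$

The same holds for $\boldsymbol y''$. Hence

$$
\Pr(\Lambda>7+2\lambda)\le8ne^{-\lambda/(16B)} ,
$$

and integrating this tail proves (II). ∎

*Proof of Corollary 1.* The case $v=0$ is trivial. Here $\zeta\le\max(1,1/c_0)$, so $\kappa\le C\log n$. Every log predictive density lies in $[-b,b]$, so $|u_1|\le4b$ and $n\mathrm Eu_1^4\le32b^2v$. Thus

$$
\omega\le C_1(\log n+v^{1/4}).
$$

The second claim now follows from Theorem 1(II). For the first, choose $C_2$ so large that $\sqrt v\ge C_2\log n$ makes the error in Theorem 1(II) at most $\eta$. If instead $\sqrt v<C_2\log n$, Chebyshev's inequality gives $\Pr(Z>C\log n)\le(C_2/C)^2$. ∎

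### A.5 Proof of Theorem 4

In this proof $C$ denotes absolute constants. At all relevant sample sizes, $v_l\le nA^2/2$ and $\omega\le2An^{1/4}$. Fix an integer $p\ge4$ and let $N=\lfloor(1-1/p)n\rfloor$. For $t\in(1-1/p,1)$ let $q=\lceil tN\rceil$. Then $2N-q\le n$, so the two subsamples fit in the data.

*Step 1: the mean of $\Gamma$.* Let $e$ and $\tilde e$ be the LOO differences of the two subsamples, restricted to the shared observations, and suppose observations 1 and 2 are shared. By exchangeability,

$$
\mathrm E\Gamma(N,q)=\frac{N-1}2\,\mathrm E\{(e_1-e_2)(\tilde e_1-\tilde e_2)\}.
$$

Each factor is the change in $f$, at sample size $N-1$, when $y_1$ is replaced by $y_2$. The two factors have $q-2$ of their other $N-2$ observations in common. Let $\beta_k$ be the Hoeffding weights at size $N-1$. Orthogonality gives

$$
\mathrm E\Gamma(N,q)=\sum_{k\ge1}k\beta_kg_k,\qquad g_k=\binom{q-2}{k-1}\Big/\binom{N-2}{k-1},
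$$

with $g_k=0$ for $k>q-1$. As $n\to\infty$, $g_k\to t^{k-1}$ for each $k$. The convergence is uniform in $k$, because $g_k\le\{(q-2)/(N-2)\}^{k-1}$.

*Step 2: concentration.* Let $\Pi$ center the shared coordinates and put $\Psi_\pm=|\Pi(e\pm\tilde e)|$. Then

$$
\Gamma(N,q)=\frac{N-1}{q-1}\cdot\frac{\Psi_+^2-\Psi_-^2}4 .
$$

The argument for (3), applied with the matrices $K^{\rm del}$ of both subsamples, gives $\operatorname{Var}\Psi_\pm\le4(2An^{1/4})^2$. Also $\mathrm E\Psi_\pm^2\le4v_{N-1}$. Any random variable satisfies

$$
\mathrm E|\Psi^2-\mathrm E\Psi^2|\le3(\operatorname{Var}\Psi\cdot\mathrm E\Psi^2)^{1/2}.
$$

Hence $\mathrm E|\Gamma-\mathrm E\Gamma|\le CA^2n^{3/4}$.

*Step 3: extrapolation.* The sequences $(t^{k-1})_{k\ge1}$, for $t\in(1-1/p,1)$, span a dense subspace of the space of null sequences under the supremum norm. Otherwise, by Hahn–Banach, a nonzero summable sequence would have a power series vanishing on an interval.

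So there are finitely many points $t_i$ and real numbers $\lambda_i$, depending only on $p$, with

$$
\sup_{k\ge1}\Big|\sum_i\lambda_it_i^{k-1}-\frac1k\Big|\le\frac1p .
$$

Define $\hat\sigma^2_{n,p}=\sum_i\lambda_i\Gamma(N,\lceil t_iN\rceil)$. Since $\sum_k\beta_k=\sigma^2_{N-1}$ and $\sum_kk\beta_k=v_{N-1}$, Steps 1 and 2 give

$$
\mathrm E|\hat\sigma_{n,p}^2-\sigma_{N-1}^2|\le CA^2n\,(p^{-1}+\epsilon_{p,n}). \tag{9}
$$

Here $\epsilon_{p,n}$ depends only on $(p,n)$ and tends to zero as $n\to\infty$.

*Step 4: change of sample size.* Let

$$
\mu_l=\mathrm E\{f(y_1,\dots,y_{l+1})-f(y_1,\dots,y_l)\mid y_1,\dots,y_l\}.
$$

At sample size $l$, the sum of the $k$th column of $M^{\rm ins}$ has conditional mean $(l-1)(\mu_l^{(k)}-\mu_l)$ given $\boldsymbol y$ and $\boldsymbol y''$. The squared column sums add up to at most $l\|M^{\rm ins}\|^2$. By Jensen and Efron–Stein,

$$
\operatorname{Var}\mu_l\le\frac{l\kappa_l^2}{2(l-1)^2}\le\frac{4A^2}n .
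$$

Put $h=n-N+1\le n/p+2$ and $\Delta=f(y_1,\dots,y_n)-f(y_1,\dots,y_{N-1})$, and condition on the first $N-1$ observations. By Efron–Stein, the expected conditional variance of $\Delta$ is at most $hv_n/n$. The conditional mean of $\Delta$ is the conditional expectation of $\sum_{l=N-1}^{n-1}\mu_l$, so its standard deviation is at most $2Ah/\sqrt n$. Therefore

$$
|\sigma_n-\sigma_{N-1}|\le(\operatorname{Var}\Delta)^{1/2}\le CA\sqrt n\,(p^{-1/2}+n^{-1/2}). \tag{10}
$$

*Step 5: conclusion.* Choose $p_n\to\infty$ so slowly that $\epsilon_{p_n,n}\to0$, and set $\hat\sigma_n^2=\hat\sigma^2_{n,p_n}$. This choice does not depend on the models, on $P$ or on $A$. Since $\sigma_n$ and $\sigma_{N-1}$ are at most $A\sqrt n$, (9) and (10) give the first claim.

If $\liminf v_n/n>0$, Theorem 3(II) gives $\liminf\sigma_n^2/n>0$. Then $\hat\sigma_n^2/\sigma_n^2\to1$ in probability, and (6) is $O(n^{-1/4})$. The second claim follows. ∎
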